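\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Error Bound for Transfer Learning\\ with Centered Random Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Paul bounded the mean squared error of a transfer learning method that corrects a source random forest by a second forest, fitted to target residuals with distance covariance feature weights. We give a short, self-contained proof of their theorem. The bound turns out to hold for every choice of weights, so no concentration theory for distance covariance is needed. Exchanging the test point with a training point controls the error inherited from the source, and a comparison with independent Poisson variables controls the variance. The resulting theorem is stronger than the original. It holds at every sample size, needs only finite noise variance, and multiplies the source error by an absolute constant in place of a factor proportional to the number of target leaves. We also recover and improve the associated rate of convergence.
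\end{abstract}

\noindent\textit{MSC subject classifications.} Primary 62G08; secondary 62G20.\\
\textit{Keywords.} Transfer learning, centered random forest, distance covariance, Poisson comparison.

\section{Introduction}

The centered random forest (CRF) of \citet{breiman2004} is a tractable model of the random forest method \citep{breiman2001}. Its trees repeatedly halve the feature space along randomly selected features. \citet{biau2012} proved that its rate of convergence adapts to sparsity when the selection probabilities favor the relevant features, and \citet{klusowski2021} sharpened the rate. In both analyses the variance is governed by the overlap of two independently generated leaves. \citet{mei2026} study the same overlap under other splitting policies.

In transfer learning, a large source sample assists estimation in a related target problem. A common approach is to fit the source function first and then estimate the difference from the target residuals. \citet{du2017} analyzed this approach through the stability of the second estimator. For kernel smoothing they obtained a rate equal to the sum of the rates for the source function and for the difference. \citet{cai2024} found minimax rates when the difference is close to a polynomial, and \citet{jocteur2026} proved consistency of a residual method for causal forests.

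\citet{lipaul2025} use a CRF at both stages and assume that the difference involves only $l$ of the $d$ features. Their second forest selects features in proportion to their sample distance covariance with the residuals. Their main theorem (Theorem 3.8 there) bounds the mean squared error (MSE) by an $l$-dimensional target term plus a $d$-dimensional source term multiplied by $4k_t+2$, where $k_t$ is, up to rounding, the number of leaves in a target tree. We know of no proof other than theirs. It first shows that irrelevant features have small population distance covariance. It then applies the concentration inequality of \citet{li2012}, under a minimum signal assumption, to construct an event on which the weights are well behaved. On this event it adapts the estimates of Biau and Klusowski, and on the complement it uses sub-Gaussian and fourth moment bounds.

We prove the theorem without examining how the weights are estimated. The variance bound for a CRF holds for arbitrary weights, because each irrelevant feature contributes a factor of at most one to the overlap of two leaves. The good event, and everything needed to construct it and handle its complement, can therefore be omitted. We also shorten the part of the argument that Li and Paul take from earlier papers. Conditioning on a single leaf count replaces Biau's variance calculation, and a Poisson comparison replaces Klusowski's analysis of the multinomial mode. Finally, a symmetry of the forest shows that it does not amplify the source error, which removes the factor $4k_t+2$.

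The individual tools are known. The bias calculation and the formula for the overlap are due to \citet{klusowski2021}, and the use of two independent trees in the variance follows \citet{biau2012}. The decomposition of the transfer error appears in \citet{du2017} and \citet{lipaul2025}. The nonamplification property is the first condition of the theorem of \citet{stone1977}, which is classical for partitioning estimates \citep[Chapter 4]{gyorfi2002}. The Poisson comparison is a standard device for balls and bins \citep[Chapter 5]{mitzenmacher2005}, and we use it together with the Poisson identity underlying the method of \citet{chen1975}. Our contribution is the shorter route through these tools and the stronger bound it gives. We prove each of these steps below.

\section{Transfer learning with centered random forest}

Let $D_s$ and $D_t$ be independent samples of $n_s$ and $n_t$ i.i.d.\ pairs from the models
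\[
Y^{(s)}=f_s(\X^{(s)})+\epsilon^{(s)},\qquad Y^{(t)}=f_t(\X^{(t)})+\epsilon^{(t)},
\]
and put $R=f_t-f_s$. The test point $\X=(X_1,\dots,X_d)$ is uniform on $[0,1]^d$ and independent of all data. We write $\|\cdot\|_2$ for the norm of $L^2([0,1]^d)$.

\begin{assumption}\label{a1}
In each domain the feature vector is uniform on $[0,1]^d$. Given the feature vector, the error has mean zero and finite positive variance, $\sigma_s^2$ or $\sigma_t^2$ respectively.
\end{assumption}

\begin{assumption}\label{a2}
The functions $f_s$ and $f_t$ are Lipschitz and are bounded in absolute value by positive constants $M_s$ and $M_t$. The difference $R$ is a function of the $l\ge1$ features in
\[
A=\{j: X_j\text{ is not independent of }R(\X)\}.
\]
\end{assumption}

These are the assumptions of \citet{lipaul2025} without sub-Gaussianity of the errors. Their notation for $A$ is $\mathcal I_R^c$.

\subsection{Review of the centered random forest}

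Fix $k>1$ and a probability vector $\p=(p_1,\dots,p_d)$, and put $m=\lceil\log_2k\rceil$. A centered tree $\Theta$ is grown from $[0,1]^d$ to depth $m$, independently of the training data. Every node independently draws a feature from $\p$ and is halved along that feature, with boundary points assigned to the upper half. Each leaf has volume $q=2^{-m}\ge1/(2k)$.

Let $Q(\x)$ be the leaf containing $\x$, and let $K_j$ count the splits along feature $j$ on the path to it. For each $\x$, the vector $K=(K_1,\dots,K_d)$ is multinomial with parameters $(m,\p)$. The $j$th side of $Q(\x)$ is the dyadic interval of length $2^{-K_j}$ containing $x_j$.

Given a sample $(\X_i,Y_i)_{i\le n}$, let $N$ be the number of $\X_i$ in $Q(\x)$. With the convention $0/0=0$, the (infinite) forest is
\begin{equation}\label{forest}
\hat f(\x)=\sum_{i=1}^n w_i(\x)Y_i,\qquad w_i(\x)=\E_\Theta W_i(\x),\qquad W_i(\x)=\frac{\one\{\X_i\in Q(\x)\}}{N},
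\end{equation}
where $\E_\Theta$ averages over the tree only. The $w_i$ are nonnegative, sum to at most one, and do not involve the responses.

\subsection{The transfer learning method}

The method of Li and Paul fits a forest $\hat f_s$ to $D_s$, with parameter $k_s$ and uniform weights $\mathbf u=(1/d,\dots,1/d)$. It forms the residual sample
\[
\tilde D_t=\bigl(\X_i^{(t)},\;Y_i^{(t)}-\hat f_s(\X_i^{(t)})\bigr)_{i\le n_t},
\]
and fits a forest $\hat R$ to $\tilde D_t$, with parameter $k_t$ and weights $\p$. The final estimate is $\hat f_t=\hat f_s+\hat R$. We denote the source error and the target loss by
\[
\delta=f_s-\hat f_s,\qquad \mathcal L=\bigl(\hat f_t(\X)-f_t(\X)\bigr)^2 .
\]

The weights are $p_j=\hat\omega_j/\sum_r\hat\omega_r$, where $\hat\omega_j$ is the squared sample distance covariance of feature $j$ and the residual, computed on a further sample of size $n_t$. One may use the estimator of \citet{szekely2007} or the positive part of the unbiased estimator in \citet{huo2016}. If every $\hat\omega_j$ vanishes, we set $\p=\mathbf u$. The further sample can be obtained in two ways.
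\begin{itemize}
\item[(I)] \emph{Independent copy.} It is an independent copy of $\tilde D_t$, as in the statement of Li and Paul's Theorem 3.8. Conditioning on $\p$ then amounts to holding $\p$ fixed while averaging over $D_s$, $D_t$ and $\X$. Their proof also averages in this way.
\item[(S)] \emph{Sample splitting.} It is a separate target sample whose residuals are formed with the same $\hat f_s$, as in their Algorithm 2. Here $\p$ depends on $D_s$.
\end{itemize}
In both cases $(\p,D_s)$ is independent of $(D_t,\X)$.

\section{Theoretical results}

We state two lemmas, use them to bound the error of one forest and then of the transfer method, and finish with rates of convergence. The proofs are in Section \ref{proofs}. The first lemma says that a forest cannot enlarge the mean square of a fixed function. We will apply it to the source error.

\begin{lemma}\label{stone}
If $\X,\X_1,\dots,\X_n$ are independent and uniform on $[0,1]^d$, then for every $k>1$, every $\p$ and every $g\in L^2([0,1]^d)$,
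\[
\E\Bigl(\sum_{i=1}^n w_i(\X)g(\X_i)\Bigr)^2\le\|g\|_2^2 .
\]
\end{lemma}

The second lemma supplies the logarithmic factor in the variance.

\begin{lemma}\label{overlap}
Let $K$ be multinomial with parameters $(m,\p)$, where $m\ge1$. Let $J\subseteq\{1,\dots,d\}$ be nonempty, with $p_j>0$ for $j\in J$. For every $z\in\mathbb Z^d$,
\[
\E\prod_{j\in J}2^{-|K_j-z_j|/2}\le\frac{e\,3^{|J|}}{\sqrt{m^{|J|-1}\prod_{j\in J}p_j}} .
\]
\end{lemma}

This takes the place of Klusowski's multinomial lemma and of its modification in \citet[Lemma 3.2]{lipaul2025}. The modification assumes $mp_j\to0$ for $j\notin J$, which is why Li and Paul must show that irrelevant features receive small weights. Lemma \ref{overlap} has no such condition. An unprinted remark in the arXiv source of \citet{klusowski2021} considers randomizing the tree size to make the split counts independent Poisson variables, and notes that this worsens the risk. Our Poisson variables appear only in the proof, and the forest is unchanged.

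For a Lipschitz function $f$ of the features in a nonempty set $J$, define
\begin{equation}\label{B}
\begin{split}
B(f,J,\sigma,n,k,\p)={}&|J|\sum_{j\in J}\|\partial_jf\|_\infty^2\,k^{2\log_2(1-p_j/2)}+\|f\|_\infty^2e^{-n/(2k)}\\
&+\frac{12\sigma^2k}{n}\,\frac{3^{|J|}}{\sqrt{(\log_2k)^{|J|-1}\prod_{j\in J}p_j}},
\end{split}
\end{equation}
with $B=\infty$ if $p_j=0$ for some $j\in J$.

\begin{theorem}\label{single}
Let $f$ be as above, and let $Y_i=f(\X_i)+\epsilon_i$, $i\le n$, be an i.i.d.\ sample satisfying Assumption \ref{a1} with variance $\sigma^2$. For every $n\ge1$, $k>1$, $\p$ and $\x\in[0,1]^d$, the forest \eqref{forest} satisfies
\[
\E\bigl(\hat f(\x)-f(\x)\bigr)^2\le2B(f,J,\sigma,n,k,\p).
\]
\end{theorem}

This one bound serves for both stages of the method. Put
\[
B_s=B(f_s,\{1,\dots,d\},\sigma_s,n_s,k_s,\mathbf u),\qquad B_t(\p)=B(R,A,\sigma_t,n_t,k_t,\p).
\]

\begin{theorem}[Main theorem]\label{main}
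Suppose Assumptions \ref{a1} and \ref{a2} hold, and let $n_s,n_t\ge1$ and $k_s,k_t>1$. Let $\p$ be any random probability vector such that $(\p,D_s)$ is independent of $(D_t,\X)$. Then
\begin{equation}\label{general}
\E[\mathcal L\mid\p,D_s]\le6B_t(\p)+6\|\delta\|_2^2\quad\text{a.s.},\qquad\text{and}\qquad\E\|\delta\|_2^2\le2B_s .
\end{equation}
If $\p$ is fixed or is independent of $D_s$, as in \textup{(I)}, then almost surely
\begin{equation}\label{ours}
\E[\mathcal L\mid\p]\le6B_t(\p)+12B_s .
\end{equation}
In that case, with $C_R=6(1+M_s/M_t)^2$ and $C_s=2$,
\begin{equation}\label{LP}
\begin{split}
\E[\mathcal L\mid\p]\le{}&C_R\Biggl(l\sum_{j\in A}\|\partial_jR\|_\infty^2k_t^{2\log_2(1-p_j/2)}+M_t^2e^{-n_t/(2k_t)}\\
&\qquad\quad+\frac{12\sigma_t^2k_t}{n_t}\frac{8^d}{\sqrt{(\log_2k_t)^{l-1}\prod_{j\in A}p_j}}\Biggr)\\
&+C_s(4k_t+2)\Biggl(d\sum_{j=1}^d\|\partial_jf_s\|_\infty^2k_s^{2\log_2(1-1/(2d))}+M_s^2e^{-n_s/(2k_s)}\\
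&\qquad\quad+\frac{12\sigma_s^2k_s}{n_s}\frac{8^d}{\sqrt{(\log_2k_s)^{d-1}d^{-d}}}\Biggr).
\end{split}
\end{equation}
\end{theorem}

Inequality \eqref{LP} is Theorem 3.8 of \citet{lipaul2025}, now with explicit constants and without the requirement that $n_t$ be large. The parameters $\alpha$ and $\eta$ in their statement come from the concentration argument and do not appear in the inequality. The bound \eqref{ours} is sharper in two ways: its source term does not grow with $k_t$, and its target term does not involve the ambient dimension $d$.

The theorem also applies to sample splitting. Under (S), conditioning on $\p$ changes the law of $D_s$, so we do not assert \eqref{ours} almost surely. Instead, \eqref{general} gives, for every event $G$ determined by $\p$,
\begin{equation}\label{split}
\E[\mathcal L\,\one_G]\le6\,\E[B_t(\p)\one_G]+12B_s .
\end{equation}
Moreover, by Markov's inequality, $\E[\|\delta\|_2^2\mid\p]\le(4k_t+2)B_s$ with probability at least $1-1/(2k_t+1)$. With at least that probability, the conditional bound \eqref{LP} therefore holds under (S) too, with $C_s=6$.

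Distance covariance matters only when these bounds are converted into a rate, because the weights on $A$ must then stay away from zero. In the next two results $d$, $f_s$, $f_t$ and the error laws are fixed. We also take $\epsilon^{(t)}$ to be independent of $\X^{(t)}$, as Li and Paul do in their analysis of the weights. Write $\mathcal V^2$ for the squared population distance covariance, and put
\[
\omega_j^*=\mathcal V^2\bigl(X_j^{(t)},\,R(\X^{(t)})+\epsilon^{(t)}\bigr).
\]

\begin{prop}\label{weights}
We have $\omega_j^*>0$ if and only if $j\in A$. Under either \textup{(I)} or \textup{(S)}, if $n_t\to\infty$ and $B_s\to0$, then $p_j\to p_j^*:=\omega_j^*/\sum_r\omega_r^*$ in probability for every $j$.
\end{prop}

To state the rates, define
\[
r(u)=\frac{2\log_2(1-u/2)}{2\log_2(1-u/2)-1},\qquad \nu_s=n_s(\log_2n_s)^{(d-1)/2},\qquad \nu_t=n_t(\log_2n_t)^{(l-1)/2}.
\]

\begin{corollary}\label{rate}
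Fix $0<p_0<\min_{j\in A}p_j^*$, and put $r_s=r(1/d)$ and $r_t=r(p_0)$. Let $n_s,n_t\to\infty$ and choose
\[
k_s\asymp\nu_s^{1-r_s},\qquad k_t\asymp\nu^{1-r_t},\qquad\text{where }\nu\to\infty\text{ and }\nu\le\nu_t .
\]
Then the event $G=\{\min_{j\in A}p_j\ge p_0\}$ has probability tending to one. Under \textup{(I)}, on $G$ and for large sample sizes,
\[
\E[\mathcal L\mid\p]\le C\bigl(\nu^{-r_t}+\nu_s^{-r_s}\bigr),
\]
where $C$ does not depend on $n_s$, $n_t$ or $\p$. Under \textup{(S)}, the same bound holds for $\E[\mathcal L\mid G]$.
\end{corollary}

The choice $\nu=(\nu_t^{-1}+\nu_s^{-r_s})^{-1}$ gives the tree sizes in Corollary 3.9 of \citet{lipaul2025}. Since then $\nu_s^{-r_s}\le\nu^{-1}\le\nu^{-r_t}$ for $\nu\ge1$, it also gives their rate $(\nu_t^{-1}+\nu_s^{-r_s})^{r_t}$. The choice $\nu=\nu_t$ gives the better rate
\[
\nu_t^{-r_t}+\nu_s^{-r_s}.
\]
Up to logarithms, a source sample of size $n_t^{r_t/r_s}$ thus suffices for the rate $\nu_t^{-r_t}$, whereas their bound calls for $n_t^{1/r_s}$.

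\section{Conclusion}

The error bound for transfer learning with centered forests follows from a bound for a single forest with arbitrary weights and from the fact that a forest does not amplify a fixed error. The two stages contribute additively, so the depth of each can be chosen from its own sample size. The rate requires only that the relevant features keep weights bounded away from zero, and any screening rule that achieves this on a separate sample can take the place of distance covariance.

\section{Proof of theoretical results}\label{proofs}

Sections \ref{p1}--\ref{p4} contain the whole proof of the main theorem. Sections \ref{p5} and \ref{p6} concern only the rates.

\subsection{Proof of Lemma \ref{stone}}\label{p1}

\begin{proof}
For a fixed tree,
\[
W_i(\X)=\frac{\one\{Q(\X_i)=Q(\X)\}}{1+\#\{r\ne i:\X_r\in Q(\X)\}} .
\]
This expression is unchanged when $\X$ and $\X_i$ are exchanged, and hence so is $w_i(\X)$. The exchange preserves the joint law of the points. By the Cauchy--Schwarz inequality and $\sum_iw_i\le1$,
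\[
\E\Bigl(\sum_iw_i(\X)g(\X_i)\Bigr)^2\le\sum_i\E\bigl[w_i(\X)g(\X_i)^2\bigr]=\sum_i\E\bigl[w_i(\X)g(\X)^2\bigr]\le\|g\|_2^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{overlap}}

\begin{proof}
If $Z$ is Poisson with mean $\lambda>0$ and $a\ge0$ is an integer, then $\E[Z\one\{Z>a\}]=\lambda\Pp(Z\ge a)$. Therefore
\[
\lambda\,\Pp(Z=a)=\E\bigl[(Z-\lambda)\one\{Z>a\}\bigr]\le\E(Z-\lambda)_+=\tfrac12\E|Z-\lambda|\le\tfrac12\sqrt\lambda .
\]
As $\sum_{a\in\mathbb Z}2^{-|a|/2}=3+2\sqrt2<6$, it follows that $\E2^{-|Z-b|/2}\le3/\sqrt\lambda$ for every integer $b$.

Now let $Z_1,\dots,Z_d$ be independent Poisson variables with means $mp_1,\dots,mp_d$. Given $\sum_jZ_j=m$, they have the law of $K$. This event has probability $e^{-m}m^m/m!\ge1/(e\sqrt m)$, by the Stirling bound $m!\le e\sqrt m\,(m/e)^m$. Hence
\[
\E\prod_{j\in J}2^{-|K_j-z_j|/2}\le e\sqrt m\,\prod_{j\in J}\E2^{-|Z_j-z_j|/2}\le e\sqrt m\,\prod_{j\in J}\frac3{\sqrt{mp_j}} .\qedhere
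\]
\end{proof}

\subsection{Proof of Theorem \ref{single}}

\begin{proof}
We suppress the argument $\x$ in $Q$, $W_i$ and $w_i$, and put $b=\sum_iw_if(\X_i)-f(\x)$. Given the features, the errors are centered and uncorrelated, so
\[
\E\bigl(\hat f(\x)-f(\x)\bigr)^2=\E b^2+\sigma^2\,\E\sum_iw_i^2 .
\]
Given the tree, $N$ is binomial with parameters $(n,q)$.

\emph{Bias.} On $Q$, the function $f$ differs from $f(\x)$ by at most $\sum_{j\in J}\|\partial_jf\|_\infty2^{-K_j}$. Since $\sum_iW_i=\one\{N>0\}$, averaging over the tree gives
\[
|b|\le\sum_{j\in J}\|\partial_jf\|_\infty\,\E2^{-K_j}+\|f\|_\infty\,\Pp_\Theta(N=0).
\]
Here $\E2^{-K_j}=(1-p_j/2)^m\le k^{\log_2(1-p_j/2)}$, and $\E[\Pp_\Theta(N=0)^2]\le\Pp(N=0)=(1-q)^n\le e^{-n/(2k)}$. By the Cauchy--Schwarz inequality, $\E b^2$ is at most twice the sum of the first two terms of \eqref{B}.

\emph{Variance.} Let primes refer to a second, independent tree, so that $\E\sum_iw_i^2=\E\sum_iW_iW_i'$. The $j$th sides of $Q$ and $Q'$ are nested, and $\sum_jK_j=\sum_jK_j'=m$. The fraction of either leaf occupied by $Q\cap Q'$ is therefore
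\begin{equation}\label{rho}
\rho=2^m\prod_{j=1}^d2^{-\max(K_j,K_j')}=\prod_{j=1}^d2^{-|K_j-K_j'|/2}\le\prod_{j\in J}2^{-|K_j-K_j'|/2}.
\end{equation}
Let $H$ be the number of $\X_i$ in $Q\cap Q'$. Then
\[
\sum_iW_iW_i'=\frac{H}{NN'}\le\frac12\Bigl(\frac H{N^2}+\frac H{N'^2}\Bigr).
\]
Hold both trees fixed. We have $\E[H\mid N]=\rho N$ and $\E[H\mid N']=\rho N'$, so the expectation of the right side over the sample is
\[
\rho\,\E\frac{\one\{N>0\}}N\le2\rho\,\E\frac1{N+1}=2\rho\int_0^1(1-q+qv)^n\,dv\le\frac{2\rho}{nq}\le\frac{4k}n\rho .
\]
Now average over the trees, applying Lemma \ref{overlap} to \eqref{rho} conditionally on $K'$. Since $m\ge\log_2k$ and $4e<12$, the variance $\sigma^2\E\sum_iw_i^2$ is at most the last term of \eqref{B}.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{p4}

\begin{proof}
We drop the superscript $(t)$ and let $w_i$ denote the coefficients \eqref{forest} of the residual forest. The $i$th residual is $R(\X_i)+\epsilon_i+\delta(\X_i)$, so
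\[
\hat f_t(\X)-f_t(\X)=\Bigl[\sum_iw_i(\X)\bigl(R(\X_i)+\epsilon_i\bigr)-R(\X)\Bigr]+\sum_iw_i(\X)\delta(\X_i)-\delta(\X).
\]
Conditioning on $(\p,D_s)$ fixes $\p$ and the bounded function $\delta$, and leaves the law of $(D_t,\X)$ unchanged. The first term then has mean square at most $2B_t(\p)$, by Theorem \ref{single}. The second has mean square at most $\|\delta\|_2^2$, by Lemma \ref{stone}, and the third has mean square exactly $\|\delta\|_2^2$. The inequality $(a+b+c)^2\le3(a^2+b^2+c^2)$ gives the first part of \eqref{general}. The second part is Theorem \ref{single} for the source forest, integrated over $\x$.

If $\p$ is independent of $D_s$, averaging \eqref{general} over $D_s$ gives \eqref{ours}. This implies \eqref{LP} term by term, because $\|R\|_\infty\le(1+M_s/M_t)M_t$, $\|f_s\|_\infty\le M_s$, $3^l\le3^d\le8^d$ and $12\le2(4k_t+2)$.
\end{proof}

\subsection{Proof of Proposition \ref{weights}}\label{p5}

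We use two facts from \citet[Theorems 2 and 3]{szekely2007}. For integrable real random variables $U$ and $V$, the squared sample distance covariance of $n$ i.i.d.\ copies of $(U,V)$ converges almost surely to $\mathcal V^2(U,V)\ge0$. This limit is zero if and only if $U$ and $V$ are independent.

\begin{proof}
We again drop the superscript $(t)$. If $j\notin A$, then $X_j$ is independent of $R(\X)+\epsilon$, so $\omega_j^*=0$. Conversely, if $\omega_j^*=0$, the characteristic functions satisfy
\[
\varphi_\epsilon(v)\bigl[\varphi_{X_j,R(\X)}(u,v)-\varphi_{X_j}(u)\varphi_{R(\X)}(v)\bigr]=0\qquad\text{for all }u,v\in\mathbb R .
\]
The bracket thus vanishes for $v$ near zero. It is an entire function of $v$, because $R$ is bounded, so it vanishes identically. Hence $j\notin A$.

The squared sample distance covariance of pairs $(U_i,V_i)_{i\le n}$ can be written as
\[
\frac1{n^2}\sum_{i\ne r}a_{ir}|V_i-V_r|,
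\]
where $(a_{ir})$ is the doubly centered matrix of the distances $|U_i-U_r|$. For $U_i\in[0,1]$ we have $|a_{ir}|\le2$. The unbiased estimator has the same form with coefficients $a_{ir}+O(1/n)$, uniformly in $i\ne r$, so it has the same almost sure limit.

Let $\X_i'$ be the features in the sample used for the weights, and let $\delta'$ be the source error in its residuals. Under both (I) and (S), $\delta'$ has the law of $\delta$ and is independent of the $\X_i'$. Subtracting $\delta'(\X_i')$ from the residuals changes $\hat\omega_j$ by at most a constant times $n_t^{-1}\sum_i|\delta'(\X_i')|$. This average has mean at most $(2B_s)^{1/2}\to0$, by \eqref{general}. After the subtraction, the sample consists of i.i.d.\ copies of $(X_j,R(\X)+\epsilon)$. Therefore $\hat\omega_j\to\omega_j^*$ in probability. The claim follows because $\sum_r\omega_r^*>0$.
\end{proof}

\subsection{Proof of Corollary \ref{rate}}\label{p6}

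\begin{proof}
We bound the three terms of $B_t(\p)$ on $G$. Note that $0<r_t<1$ and $2(1-r_t)\log_2(1-p_0/2)=-r_t$. The first term is therefore $O(\nu^{-r_t})$. Since $k_t=O(\nu_t^{1-r_t})$, the second decays faster than every power of $n_t$, and so it is $O(\nu^{-r_t})$ as well. The function $x\mapsto x/(\log_2x)^{(l-1)/2}$ is eventually increasing, so for large $\nu$ the third term is at most a constant times
\[
\nu^{-r_t}\frac{\nu}{n_t(\log_2\nu)^{(l-1)/2}}\le\nu^{-r_t}\frac{\nu_t}{n_t(\log_2\nu_t)^{(l-1)/2}}\le\nu^{-r_t}.
\]
Thus $B_t(\p)=O(\nu^{-r_t})$ uniformly on $G$. The same calculation for the source forest gives $B_s=O(\nu_s^{-r_s})\to0$, and Proposition \ref{weights} then gives $\Pp(G)\to1$. The two bounds follow from \eqref{ours} and \eqref{split}, respectively.
\end{proof}

\end{document}
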